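# A Simpler Proof that Range Restricted Horn Expressions are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given that *range restricted Horn expressions* can be exactly identified from entailment *membership* and *equivalence* queries, within the query bounds of Arias and Khardon. Their algorithm combines counterexamples through least general generalisations restricted by matchings of terms. The main contribution here is to show that this operation is unnecessary: minimised counterexamples can simply be intersected after a renaming of variables. The analysis then needs one property of minimisation and one invariant, and a factor $t^k$ in the number of membership queries improves to $k^k$. The same proof covers fully inequated expressions.

**Keywords:** computational learning theory, Horn expressions, learning from entailment

## 1 Introduction

In *learning from entailment*, an unknown expression $T$ has to be identified from information about the clauses it implies. Frazier and Pitt [FP93] solved this problem for propositional Horn expressions, following the algorithm of Angluin, Frazier and Pitt [AFP92] for learning from interpretations. In first order logic, Khardon solved it for function free Horn expressions [Kha99a] and then, by a reduction, for range restricted ones [Kha99b]. Arias and Khardon [AK00, Theorem 30] obtained better bounds with a direct algorithm, and later extended their method to closed Horn expressions [AK02].

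The algorithm of [AK00] minimises each counterexample and then pairs it with stored examples using the least general generalisation (*lgg*). A pairing can change the terms of a stored example, and much of the proof is spent controlling such changes. We prove the same learnability result with an algorithm that only renames variables and removes atoms once a counterexample has been minimised. This suffices because minimisation establishes a property, called *tightness* below, that is inherited by intersections. The class, the oracles and the form of the hypotheses are those of [AK00], and the query bounds are at least as good. The time bound also carries over, but it must exempt one forward chaining step that both algorithms perform and that [AK00] does not charge for (Section 4.3).

Several ingredients come from earlier work. Refining the first suitable member of a sequence is the method of [AFP92]. Intersecting examples under a one-to-one matching is used in [Kha99a] for the function free case. The two minimisation operations, the transformation $U(T)$, and the fact that a minimised counterexample violates a variant of a clause of $U(T)$ are from [AK00]. Our invariant is a first order form of one used by Arias and Balcázar [AB11] for the propositional algorithm, and [ABT15] treats that algorithm in terms of closures. The only result we use without proof is the unification theorem.

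Section 2 fixes notation, Section 3 describes the algorithm and Section 4 analyses it. Section 5 treats fully inequated expressions, and Section 6 compares the bounds and the proofs.

## 2 Preliminaries

### 2.1 Range Restricted Horn Expressions

Fix a finite signature, known to the learner. The *terms of* an atom, a clause or a set of atoms are all the terms occurring in it, subterms included. Constants count as non-variable terms.

A definite clause is written $B\to b$, where $B$ is a finite set of atoms, $b$ is an atom, and all variables are universally quantified. It is *range restricted* if every term of $b$ is a term of $B$. Every *instance* $C\theta$ of a range restricted clause $C$ is again range restricted. A *range restricted Horn expression* is a finite conjunction of such clauses. A *renaming* $\rho$ is a permutation of the variables, and $C\rho$ is a *variant* of $C$.

### 2.2 The Learning Model

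The target $T$ is a range restricted Horn expression, and examples are definite clauses. A membership query $EntMQ(C)$ reveals whether $T\models C$. An equivalence query $EntEQ(H)$ either confirms that $H$ is equivalent to $T$ or returns a clause implied by exactly one of them.

We use the parameters of [AK00]. There are $s$ predicates, of arity at most $a$. The target has $m$ clauses, each with at most $k$ variables and at most $t$ distinct terms, where $k\le t$. Counterexamples have at most $e_t$ distinct terms. We take $t,e_t\ge1$. The learner does not know $m,k,t$ or $e_t$.

### 2.3 Some definitions

**Definition 1 (Closed set)** A set of atoms $X$ *violates* $B\to b$ if $B\subseteq X$ and $b\notin X$. It is *$T$-closed* if it violates no instance of a clause of $T$. Its least $T$-closed superset is denoted $cl_T(X)$.

The closure is obtained by forward chaining, that is, by repeatedly adding the consequent of a violated instance. By range restriction this creates no new terms. The operator $cl_T$ is monotone and commutes with renamings. These remarks and the following standard lemma apply to every range restricted expression, including our hypotheses.

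**Lemma 1** *$T\models X\to b$ if and only if $b\in cl_T(X)$.*

**Proof.** Forward chaining is sound. For the converse, take as domain the terms of $X\cup\{b\}$ and an extra object $*$. A function symbol $f$ maps $(d_1,\dots,d_n)$ to the term $f(d_1,\dots,d_n)$ if that term is in the domain, and to $*$ otherwise. The true atoms are those of $cl_T(X)$.

If an assignment $\theta$ satisfies the antecedent of a clause of $T$, then no term $v$ of that antecedent evaluates to $*$, so each evaluates to $v\theta$. The consequent has no other terms, and it is true because $cl_T(X)$ is $T$-closed. Thus we have a model of $T$. If $b\notin cl_T(X)$, the identity assignment falsifies $X\to b$ in this model. ■

Hence, if $X$ has at most $n\ge1$ terms, then $sn^a$ membership queries suffice to compute $cl_T(X)$ and to decide whether $X$ is $T$-closed.

### 2.4 Transforming the target expression

We use the unification theorem in the following form [BN98, Sections 4.5–4.6]. A finite unifiable set of equations between terms has a most general unifier (*mgu*) $\sigma$ that introduces no new variables and satisfies $\theta=\sigma\theta$ for every unifier $\theta$. In particular $\sigma=\sigma\sigma$. An *mgu* is unique up to renaming.

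**Definition 2 (Transformation)** Let $C$ be a clause of $T$ and $\pi$ a partition of its terms. Suppose that the equations between terms of the same class have an *mgu* $\sigma$, and that $\sigma$ keeps different classes apart. For each such pair $(C,\pi)$, the set $U(T)$ contains the clause $C\sigma$. We write $m'=|U(T)|$, so that $m'\le mt^t$.

This is the transformation of [AK00] with the inequalities left out. It serves only for counting.

## 3 The Algorithm

The algorithm stores a sequence $S=(A_1,\dots,A_n)$ of sets of atoms. Its hypothesis is always the range restricted expression
$$H=\{A_i\to b \mid 1\le i\le n,\ b\in cl_T(A_i)\setminus A_i\}.$$

> 1. Start with $S$ empty.
> 2. While $EntEQ(H)$ returns a counterexample $Z\to b$:
>    - (a) Let $X=\mathit{Minimise}(cl_H(Z))$.
>    - (b) Find the least $i$ such that $cl_T(X\cap A_i\rho)\not\subseteq X$ for some renaming $\rho$.
>    - (c) If there is one, replace $A_i$ by $X\cap A_i\rho$. If there is none, append $X$ to $S$.
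> 3. Output $H$.

Figure 1: The learning algorithm

### 3.1 Minimising the counterexample

For a term $u$ of $X$, define $X^u$ as follows. If $u$ is a variable, delete the atoms that contain it. Otherwise, replace all occurrences of $u$ by a single new variable $z$.

> 1. Start with no term marked.
> 2. While $X$ has an unmarked term:
>    - (a) Let $u$ be a smallest unmarked non-variable term of $X$ or, if there is none, an unmarked variable of $X$.
>    - (b) If $X^u$ is $T$-closed, mark $u$. Otherwise replace $X$ by $X^u$.
> 3. Output $X$.

Figure 2: The procedure $\mathit{Minimise}(X)$

**Example 1** Let $T=\{p(x,f(y))\to r(y)\}$ and $X=\{p(c,f(g(d))),\,q(d)\}$. Replacing $c$, $d$ and then $g(z_2)$ gives $\{p(z_1,f(z_3)),\,q(z_2)\}$. The term $f(z_3)$ is marked, the atom containing $z_2$ is deleted, and $z_1,z_3$ are marked. The output is $\{p(z_1,f(z_3))\}$.

### 3.2 Intersections

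An atom of $A_i\rho$ can belong to $X$ only if all its variables occur in $X$. So $X\cap A_i\rho$ depends only on the partial injection that $\rho$ induces from the variables of $A_i$ to those of $X$. Every such partial injection extends to a renaming, and step 2(b) of Figure 1 tries one renaming for each. If both sets have at most $k$ variables, this makes at most $(k+1)^k\le 3k^k$ trials.

## 4 Proof of correctness

**Definition 3 (Tight set)** A *violation* of $X$ is a pair $(C,\theta)$ such that $C$ is a clause of $T$ and $X$ violates $C\theta$. The pair *needs* a variable $u$ if $u$ occurs in $C\theta$. It *needs* a non-variable term $u$ if $u=v\theta$ for some non-variable term $v$ of $C$. The set $X$ is *tight* if every violation of $X$ needs every term of $X$.

### 4.1 Brief description

Minimisation produces tight sets (Lemmas 2 and 3). The instances of target clauses that a tight set violates are variants of clauses of $U(T)$ (Lemma 4). The members of $S$ stay tight, and no two of them violate variants of the same instance, so there are at most $m'$ of them (Lemma 5 and Corollary 6). Each replacement removes an atom, which bounds the number of rounds.

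### 4.2 Proof of correctness

**Lemma 2** *Let $u$ be a term of $X$. Let $\delta$ be the identity if $u$ is a variable, and $\{z\mapsto u\}$ otherwise.*

1. *If $X^u$ violates a range restricted clause $R$, then $X$ violates $R\delta$.*
2. *If some violation $(C,\theta)$ of $X$ does not need $u$, then $X^u$ is not $T$-closed.*

**Proof.** Suppose $u$ is a variable. In (1), the antecedent of $R$ avoids $u$, and hence so does the consequent. The consequent is therefore not a deleted atom, and $X$ violates $R$. In (2), $C\theta$ avoids $u$, so $X^u$ still violates it.

Suppose $u$ is not a variable, and write $g$ for the replacement of $u$ by $z$. Then $g$ and $\delta$ are mutually inverse bijections between the terms of $X$ and the terms of $X^u$. They extend to the atoms built from these terms, and they exchange $X$ and $X^u$. A range restricted clause violated by a set uses only terms of that set, so both maps take such violated clauses to violated clauses. This gives (1), and in (2) it shows that $X^u$ violates $g(C\theta)$.

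It remains to see that $g(C\theta)$ is an instance of $C$. Put $x\theta'=g(x\theta)$ for each variable $x$ of $C$. No non-variable term $v$ of $C$ has $v\theta=u$, so induction on $v$ gives $v\theta'=g(v\theta)$ for all terms of $C$. Thus $g(C\theta)=C\theta'$. ■

**Lemma 3** *Given a set that is not $T$-closed and has at most $e_t$ terms, Minimise makes at most $2se_t^{a+1}$ membership queries and outputs a tight set that is not $T$-closed. If the input is $H$-closed, so is the output.*

**Proof.** The test in Figure 2 keeps $X$ from becoming $T$-closed, and Lemma 2(1) preserves $H$-closure. Deletions create no terms, so all steps on non-variable terms come first. Each of these lowers the number of unmarked non-variable terms, and each later step lowers the number of unmarked variables. The total number of terms never grows. Hence there are at most $2e_t$ steps, each costing at most $se_t^a$ queries.

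We claim that every violation of the current $X$ needs every marked term. At the end this says that $X$ is tight. Marking a term preserves the claim by Lemma 2(2).

Suppose instead that $X$ is replaced by $X^u$. Let $(C,\theta)$ be a violation of $X^u$ and let $w$ be marked. By Lemma 2(1), $(C,\theta\delta)$ is a violation of $X$, so it needs $w$. If $u$ is a variable, then $\delta$ is the identity and we are done. Otherwise no variable has been marked yet, so $w=v\theta\delta$ for a non-variable term $v$ of $C$. Because smallest terms are chosen first, all non-variable subterms of $w$ are marked, and so $w$ does not contain $u$. Hence $v\theta$ does not contain $z$, and $v\theta=w$. ■

**Lemma 4** *If $(C,\theta)$ is a violation of a tight set $X$, then $C\theta$ is a variant of a clause of $U(T)$, and $X$ has at most $k$ variables and at most $t$ terms.*

**Proof.** Partition the terms of $C$ according to their images under $\theta$. The equations within the classes are unified by $\theta$, so they have an *mgu* $\sigma$ with $\theta=\sigma\theta$. For terms $v,w$ of $C$ it follows that $v\sigma=w\sigma$ if and only if $v\theta=w\theta$. Thus $C\sigma$ is in $U(T)$, up to renaming.

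Each variable $x$ of $C\sigma$ is a variable of $C$ with $x\sigma=x$. So for any term $v$ of $C$, the equality $x\theta=v\theta$ implies $x=v\sigma$. It follows that $\theta$ is injective on the variables of $C\sigma$, and that $x\theta$ is not the image of a non-variable term of $C$. Since $x\theta$ is a term of $X$, tightness forces it to be a variable. Therefore $C\theta=(C\sigma)\theta$ is a variant of $C\sigma$.

Finally, by tightness, $X$ has no more non-variable terms than $C$. It also has no more variables than $C\theta$, and hence no more than $C$. ■

By Lemma 1 we have $T\models H$, so every counterexample $Z\to b$ satisfies $b\in cl_T(Z)\setminus cl_H(Z)$. Hence $cl_H(Z)$ is not $T$-closed, and Lemma 3 gives:

$(*)$ *The set $X$ in step 2(a) of Figure 1 is tight, $H$-closed and not $T$-closed.*

Write $A\lhd X$ if $cl_T(X\cap A\rho)\subseteq X$ for every renaming $\rho$. The algorithm looks for the first $i$ at which $A_i\lhd X$ fails.

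**Lemma 5 (Invariant)** *Every member of $S$ is tight and not $T$-closed, and $A_i\lhd A_j$ whenever $i<j$.*

**Proof.** Tightness is preserved by renaming. It is also preserved by intersection, because a violation of $X\cap Y$ is a violation of $X$ or of $Y$. As $cl_T$ is monotone and commutes with renamings, the relation $A\lhd X$ survives renaming either side and shrinking $A$. By monotonicity again, $A\lhd X$ and $A\lhd Y$ imply $A\lhd X\cap Y$.

We use induction on the rounds. If $X$ is appended, then $A_i\lhd X$ for all $i$, and $(*)$ gives the rest.

Suppose $A_i$ is replaced by $A'=X\cap A_i\rho$. Then $A'$ is tight, and it is not $T$-closed because $cl_T(A')\not\subseteq X$. For $h<i$ we have $A_h\lhd X$ by the choice of $i$ and $A_h\lhd A_i\rho$ by induction, so $A_h\lhd A'$. For $j>i$, the relations $A_i\lhd A_j$ and $A'\subseteq A_i\rho$ give $A'\lhd A_j$. ■

**Corollary 6** *The sequence $S$ never has more than $m'$ members.*

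**Proof.** By Lemmas 4 and 5, each member violates a variant of a clause of $U(T)$. Suppose that the same clause serves for $A_i$ and $A_j$, with $i<j$. Then, for some renaming $\rho$, the sets $A_i\rho$ and $A_j$ violate a common instance $B\to b$ of a clause of $T$. So $b\in cl_T(A_j\cap A_i\rho)\setminus A_j$, contradicting $A_i\lhd A_j$. ■

**Theorem 7** *For every range restricted target $T$, the algorithm outputs an equivalent range restricted expression after $O(m'st^a)$ equivalence queries and $O(Q)$ membership queries, where*
$$Q=m's^2t^ae_t^{a+1}+m'^2s^2t^{2a}k^k\ \le\ m's^2t^ae_t^{a+1}+m'^2s^2t^{2a+k}.$$
*Apart from computing $cl_H(Z)$ once per counterexample, it runs in time polynomial in $Q$. Those computations take time $e_t^k$ times a polynomial in $Q$.*

**Proof.** If $A_i\rho\subseteq X$, then $cl_T(A_i\rho)=cl_T(A_i)\rho\subseteq X$, because $X$ is $H$-closed. Such a pair $(i,\rho)$ is never selected in step 2(b), so each replacement makes $A_i$ strictly smaller. By Lemma 4, an appended set has at most $st^a$ atoms. By Corollary 6 there are therefore at most $m'(st^a+1)$ counterexamples, after which the oracle accepts $H$.

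In each round, minimisation costs at most $2se_t^{a+1}$ membership queries. By Lemma 4 and Section 3.2, step 2(b) and the update of $H$ compute at most $3m'k^k+1$ closures, each costing at most $st^a$ queries. Multiplying by the number of rounds gives $O(Q)$.

When common subterms are shared, all this work takes time polynomial in $Q$. To compute $cl_H(Z)$, make at most $se_t^a+1$ passes over $H$, trying at most $e_t^k$ substitutions for each clause. ■

### 4.3 A remark on the running time

The algorithm of [AK00] also computes $cl_H(Z)$ (step 2 of its Figure 5), and its time estimate does not charge for this. A clause of $H$ can state that the vertices of a $k$-clique have some property, so the computation includes the search for $k$-cliques in $Z$. In neither algorithm can it be made polynomial in the query bound, unless that problem is fixed-parameter tractable.

The factor $e_t^k$ can, however, be traded for queries. Replace step 2(a) of Figure 1 by the following loop. Let $Y=\mathit{Minimise}(Z)$. If $cl_H(Y)$ is not $T$-closed, exit with $X=\mathit{Minimise}(cl_H(Y))$, which satisfies $(*)$. Otherwise add $cl_H(Y)\delta$ to $Z$ and repeat, where $\delta$ is the composition of the substitutions of Lemma 2 leading from $Y$ back to $Z$.

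Since $Y\delta\subseteq Z$, the added atoms lie in $cl_H(Z)$, and $Z\to b$ remains a counterexample. At least one of them is new. Indeed, $Y$ violates an instance $R$ of a target clause, the $T$-closed set $cl_H(Y)$ contains the consequent of $R$, and $Z$ violates $R\delta$. So the loop runs at most $se_t^a$ times, and it applies $cl_H$ only to sets with at most $t$ terms. The entire running time is then polynomial in the membership query bound of [AK00], at the price of a factor $se_t^a$ in the first term of $Q$.

## 5 Fully Inequated Range Restricted Horn Expressions

In this class each antecedent also contains $v\ne w$ for all pairs of its distinct terms. As in [AK00], the examples have this form too. The algorithm now attaches these inequalities to the clauses it submits and removes them from the counterexamples it receives. In the analysis, $C\theta$ counts as an instance only when $\theta$ is injective on the terms of $C$.

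Lemma 1 remains true. Forward chaining is sound because the inequalities attached to $X$ include those of each instance used. In the model constructed there, an assignment satisfying an antecedent is injective on its terms, and the identity assignment satisfies the inequalities attached to $X$.

Renamings, and the maps $g$ and $\delta$ of Lemma 2, are injective on the terms concerned, so they take instances to instances. In Lemma 4 all classes of the partition are singletons, so $C\theta$ is a variant of $C$ itself. Section 4.2 therefore applies with $m$ in place of $m'$.

**Theorem 8** *For fully inequated range restricted targets, the modified algorithm satisfies Theorem 7 with $m'$ replaced by $m$.*

## 6 Comparison of results

| | Class | $EntEQ$ | $EntMQ$ |
|---|---|---|---|
| [AK00] | range restricted | $O(m'st^a)$ | $O(m's^2t^ae_t^{a+1}+m'^2s^2t^{2a}t^k)$ |
| Theorem 7 | range restricted | $O(m'st^a)$ | $O(m's^2t^ae_t^{a+1}+m'^2s^2t^{2a}k^k)$ |
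| [AK00] | fully inequated | $O(mst^a)$ | $O(ms^2t^ae_t^{a+1}+m^2s^2t^{2a}t^k)$ |
| Theorem 8 | fully inequated | $O(mst^a)$ | $O(ms^2t^ae_t^{a+1}+m^2s^2t^{2a}k^k)$ |

The main difference is in what has to be proved. The analysis in [AK00] constructs a matching and shows that it is one-to-one, legal, basic and consistent with the *lgg* table. It must also show that the resulting pairing keeps all consequents, respects the inequalities and decreases a weighted size. With intersections there is no matching or table to check, consequents are recomputed as closures, and progress is measured by the number of atoms. The argument in [AK00] about the history of $S$ is replaced by the one-step induction of Lemma 5.
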